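\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\EF}{\mathbb E^{\mathbb F}}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\F}{\mathbb F}
\newcommand{\Fh}{\widehat{\mathbb F}}
\newcommand{\Q}{\mathbb Q}
\newcommand{\X}{\mathfrak X}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\bar\varepsilon}

\begin{document}

\title{Order-Optimal Reliability Radii for Long-Only\\ Wasserstein Robust Portfolios on Box Supports}
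\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest Wasserstein radius, fixed in advance, at which the robust expected utility of every long-only portfolio is a valid lower confidence bound under every return distribution on a known box. For concave utilities with a bounded ratio of marginal utilities, we determine this radius up to factors depending only on that ratio. The result covers every box, every $\ell_p$ ground norm, every sample size $N$, and every confidence level of at least $95\%$. At fixed confidence on the unit cube with $n$ assets, the order is $n^{1/p}/\sqrt N$ for $p\le2$ and $\min\{(n/N)^{1/2},(n/N)^{1/p}\}$ for $p>2$. For $p\le 2$, the reliability certificate of Hsieh and Gan therefore holds at a fixed fraction of the support diameter with a sample size independent of $n$, whereas their coverage condition can require exponentially many samples. An additional factor $O(\log^2 N)$ covers all continuous increasing utilities at once. For that class, a factor of order $\sqrt{\log\min\{n,N\}}$ is necessary on the Euclidean cube.
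\end{abstract}

\section{Introduction}

A data-driven portfolio model returns an allocation and an estimate of its performance. The estimate tends to be optimistic, because the same $N$ observations are used to choose the allocation and to evaluate it. Wasserstein distributionally robust optimization (DRO) reports instead the worst expected utility over a ball of radius $\eps$ around the empirical distribution $\Fh$. If the radius is large enough, this value is a lower confidence bound on the true expected utility \citep{mohajerin2018}.

\citet{hsieh2026} show how to compute the value to a tolerance $\eta$ for hundreds of assets. Their central case has long-only portfolios, a box of possible returns, and the $\ell_1$ ground norm. Their Corollary~3.11 adds a reliability certificate: the computed value minus $\eta$ is valid out of sample whenever the ball contains the true distribution $\F$. In high dimension this coverage event is rare. Unless the radius is comparable to the diameter of the box, it can require exponentially many observations.

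This paper asks how far that certificate can be improved. We look for the smallest radius that is reliable for every distribution on the box.

\subsection{Related Work and Statistical Gap}

Coverage arguments inherit the rate $N^{-1/n}$ of empirical measures in dimension $n\ge3$ \citep{fournier2015}. Radii of order $N^{-1/2}$ were obtained for linear prediction by \citet{shafieezadeh2019}, and asymptotically for mean--variance portfolios by \citet{blanchet2022}. \citet{gao2023} treats general losses under transportation inequalities, in general with a remainder term. \citet{azizian2023} and \citet{le2024} give guarantees without a remainder on compact supports. Their constants involve the entropy of the loss class and quantities that depend on the unknown distribution.

The closest results concern linear decision rules without support constraints. \citet[Proposition~1]{wu2022} show that a Wasserstein ball on $\mathbb R^n$ projects onto a one-dimensional Wasserstein ball. Reliability then follows from convergence in the max-sliced Wasserstein distance, as in \citet{olea2022}. \citet{boedihardjo2024} proves that this distance converges at a dimension-free rate $N^{-1/2}$ in the Euclidean norm.

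The projection identity fails on a box, because a return at its lower bound cannot be lowered further. The support constraint shrinks the ball and raises the reported value, so the unconstrained guarantees do not transfer. We know of no earlier matching upper and lower bounds for the box-constrained model.

\subsection{Contributions}

First, for concave utilities whose marginal utilities have ratio at most $\kappa$, we give an explicit reliable radius for every box and every $\ell_p$ ground norm. For $p\le2$ and fixed confidence, it is $O(\kappa/\sqrt N)$ times the diameter, whatever the number of assets.

Second, at confidence at least $95\%$, we prove a lower bound that matches up to a factor $O(\kappa^2)$, for each such box, norm, and utility. The answer changes form at $p=2$. This bound concerns validity for all portfolios simultaneously. We extend it to the optimized portfolio alone when the box is a cube, the utility has a Lipschitz derivative, $\eta$ is small, and either $p\le2$ or $N\le n^3$.

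Third, we show that a radius larger by $O(\log^2(2N))$ is reliable for all continuous nondecreasing utilities at once.

Fourth, we show that some logarithmic factor is necessary for that class on the Euclidean cube. Hence the dimension-free rate of \citet{boedihardjo2024} has no exact analogue under box constraints.

\paragraph{Notation}
Fix $p\in[1,\infty]$. The ground norm is $\|\cdot\|_p$, with dual norm $\|\cdot\|_*$. Inequalities, minima $x\wedge y$, and positive parts $x_+$ of vectors are taken coordinatewise. The unit simplex is $\Delta_n$. We write $\Eh$ for the average under $\Fh$, and $\E$ and $\mathbb P$ for expectation and probability over the sample and any auxiliary randomness. The letters $c$ and $C$ denote positive absolute constants.

\section{Preliminaries}

\subsection{Support, Portfolios, and Utilities}

Returns lie in a box $\X=\{x\in\mathbb R^n:x_{\min}\le x\le x_{\max}\}$, which is fixed before sampling. Its side lengths $b=x_{\max}-x_{\min}$ are ordered so that $b_1\ge\dots\ge b_n>0$, and its diameter is $\diam=\|b\|_p$. Let $\mathcal M(\X)$ be the set of distributions on $\X$. The empirical distribution $\Fh$ is formed from $N$ independent draws from $\F\in\mathcal M(\X)$.

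Portfolios belong to $\Delta_n$, and utilities are defined on the interval of attainable returns $\langle w,x\rangle$. We use two classes.
\begin{itemize}
\item $\U_\kappa$ consists of the concave utilities whose difference quotients lie in some interval $[\alpha_-,\alpha_+]$ with $0<\alpha_-\le\alpha_+\le\kappa\alpha_-$.
\item $\U_\uparrow$ consists of all continuous nondecreasing utilities.
\end{itemize}
For example, $\log(1+y)$ on $[-0.15,0.15]$ belongs to $\U_{1.36}$.

\subsection{Robust Value and Reliability Radius}

Let $d_p$ be the order-one Wasserstein distance for the ground norm. Define the true and robust expected utilities by
\[
g(w,U)=\EF U(\langle w,X\rangle),\qquad
\phi_\eps(w,U)=\min_{\substack{\Q\in\mathcal M(\X)\\ d_p(\Q,\Fh)\le\eps}}\EQ U(\langle w,X\rangle).
\]

\begin{definition}[Critical Radius]
For a class $\U\subseteq\U_\uparrow$, the \emph{critical radius} of the sample is
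\[
R_\U=\sup_{w\in\Delta_n,\,U\in\U}\ \min\bigl\{d_p(\Q,\Fh):\Q\in\mathcal M(\X),\ \EQ U(\langle w,X\rangle)\le g(w,U)\bigr\}.
\]
\end{definition}

The minimum is over a weakly compact set containing $\F$. Thus $R_\U\le\eps$ exactly when $\phi_\eps(w,U)\le g(w,U)$ for all $w\in\Delta_n$ and $U\in\U$.

\begin{problem}[Reliability Radius]
For $\beta\in(0,1)$, determine
\[
\eps^\star_\U=\min\bigl\{\eps\ge0:\ \mathbb P\{R_\U\le\eps\}\ge1-\beta\ \text{ for every }\F\in\mathcal M(\X)\bigr\}.
\]
\end{problem}

\begin{remark}[The Computed Certificate]
\citet{hsieh2026} replace $U$ by a surrogate lying between $U$ and $U+\eta$. Let $\widehat V_\eta^\star(\eps)$ and $\widehat w_\eta$ be the optimal value and an optimizer of the surrogate problem, and put $V^\star(\eps)=\max_w\phi_\eps(w,U)$. Then $V^\star(\eps)\le\widehat V^\star_\eta(\eps)\le\phi_\eps(\widehat w_\eta,U)+\eta$. Their certificate
\begin{equation}\label{eq:certificate}
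g(\widehat w_\eta,U)\ge\widehat V^\star_\eta(\eps)-\eta
\end{equation}
therefore holds for every $\eta$ whenever $R_{\{U\}}\le\eps$.
\end{remark}

\section{Main Results}

We first treat the class $\U_\kappa$, and then the class $\U_\uparrow$. The bounds are expressed through $\zeta=\min\{1,\sqrt{\log(1/\beta)/N}\}$ and
\begin{equation}\label{eq:rho}
\rho_p=
\begin{cases}
\|b\|_p/\sqrt N,&1\le p\le2,\\[4pt]
\displaystyle\Bigl(\frac1N\sum_{i\le N}b_i^2\Bigr)^{1/2}+\Bigl(\frac1N\sum_{i>N}b_i^p\Bigr)^{1/p},&2<p\le\infty.
\end{cases}
\end{equation}
Here $b_i=0$ for $i>n$, and the last term means $b_{N+1}$ when $p=\infty$. In every case $\rho_p\ge\diam/\sqrt N$.

\subsection{Matching Bounds for Concave Utilities}

\begin{theorem}[Sufficient Radius]\label{thm:upper}
For every box, $p\in[1,\infty]$, $N\ge1$, $\kappa\ge1$, and $\beta\in(0,1)$,
\[
\eps^\star_{\U_\kappa}\le30\kappa\rho_p+\diam\zeta.
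\]
In particular, at this radius or any larger one, certificate~\eqref{eq:certificate} holds with probability at least $1-\beta$, simultaneously for all $U\in\U_\kappa$ and all $\eta$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
\end{proof}

\begin{theorem}[Necessary Radius]\label{thm:lower}
For every box, $p\in[1,\infty]$, $N\ge1$, $\beta\le1/20$, and every single utility $U\in\U_\kappa$,
\[
\eps^\star_{\{U\}}\ge\max\Bigl\{\frac{\rho_p}{400\kappa},\ \frac{\diam\zeta}{14}\Bigr\}.
\]
Hence $\eps^\star_{\{U\}}$ and $\eps^\star_{\U_\kappa}$ both equal $\rho_p+\diam\zeta$ up to factors depending only on $\kappa$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
\end{proof}

\begin{remark}[Mechanism]
The upper bound moves each observation against the portfolio direction, stopping each coordinate at the boundary. It then sends the best $O(N^{-1/2})$ fraction of the mass to $x_{\min}$. As in \citet{gao2023}, the utility lost in transport offsets the sampling error. Here the two can be compared coordinate by coordinate, so no assumption on $\F$ is needed.

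For $p\le2$, a two-point distribution is already worst possible up to factors depending on $\kappa$. For $p>2$, the lower bound also uses distributions under which one group of assets rises at a time.
\end{remark}

Theorem~\ref{thm:lower} leaves open whether the optimized portfolio alone could be certified at a smaller radius. The next result rules this out on cubes in the high-dimensional regime.

\begin{theorem}[Failure of the Optimized Certificate]\label{thm:optimizer}
Let $\X=[x_0,x_0+b_0]^n$, let $U\in\U_\kappa$ have a Lipschitz derivative, and let $\beta\le1/20$. Suppose that $p\le2$ or $N\le n^3$. There are a constant $c_U>0$, depending only on $U$ and $[x_0,x_0+b_0]$, and a distribution $\F\in\mathcal M(\X)$ such that
\[
\mathbb P\Bigl\{V^\star(\eps)-\eta>\max_{w\in\Delta_n}g(w,U)\Bigr\}>\beta
\]
whenever $\eps\le c_U(\rho_p+\diam\zeta)$ and $\eta\le c_U/N$. On this event, certificate~\eqref{eq:certificate} fails for every surrogate and every optimizer.
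\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Arbitrary Increasing Utilities}

The class $\U_\kappa$ excludes shortfall utilities such as $\min\{y,\tau\}$, as well as S-shaped utilities. Both restrictions can be removed at a cost that does not depend on the number of assets.

\begin{theorem}[Utility-Free Radius]\label{thm:universal}
For every box, $p\in[1,\infty]$, $N\ge1$, and $\beta\in(0,1)$,
\[
\eps^\star_{\U_\uparrow}\le C\rho_p\log^2(2N)+\diam\zeta.
\]
\end{theorem}
\begin{proof}
The proof is in Appendices~\ref{app:proofs} and~\ref{app:sampling}.
\end{proof}

\begin{theorem}[A Logarithmic Factor Is Necessary]\label{thm:log}
For $\X=[x_0,x_0+b_0]^n$, $p=2$, and $\beta\le1/20$,
\[
\eps^\star_{\U_\uparrow}\ge c\,\rho_2\sqrt{\log\min\{n,N\}}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:proofs}.
\end{proof}

\begin{remark}[Stochastic Dominance]
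Suppose that $R_{\U_\uparrow}\le\eps$, and fix $w$. Sion's minimax theorem gives one $\Q$ in the ball with $\EQ U(\langle w,X\rangle)\le g(w,U)$ for all $U\in\U_\uparrow$. The portfolio return under $\F$ then dominates the return under $\Q$ in first order. Thus Theorem~\ref{thm:universal} certifies every monotone law-invariant criterion, including all quantiles.
\end{remark}

\section{Examples and Comparisons}

Take the cube $[x_0,x_0+b_0]^n$, and fix $\kappa$ and $\beta\le1/20$. Table~\ref{tab:cube} evaluates Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{table}[htbp]
\centering
\caption{Order of the reliability radius $\eps^\star_{\U_\kappa}$ on a cube of side $b_0$.}
\label{tab:cube}
\begin{tabular}{lcc}
\toprule
Ground norm&$N\le n$&$N\ge n$\\
\midrule
$1\le p\le2$&$b_0n^{1/p}/\sqrt N$&$b_0n^{1/p}/\sqrt N$\\
$2<p\le\infty$&$b_0(n/N)^{1/p}$&$b_0\sqrt{n/N}$\\
\bottomrule
\end{tabular}
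\end{table}

\paragraph{Comparison with Coverage}
Let $\F$ be uniform on the vertices. By Hoeffding's inequality, at most a fraction $e^{-n/8}$ of the vertices lie within Hamming distance $n/4$ of a given observation. If $N\le e^{n/8}/2$, every sample therefore has $d_p(\F,\Fh)\ge\diam/8$. The coverage bound then gives reliability zero at every radius $\delta\diam$ with $\delta<1/8$. For $p\le2$, Theorem~\ref{thm:upper} gives reliability $1-\beta$ at this radius once $N\ge C(\kappa^2+\log(1/\beta))/\delta^2$.

\paragraph{Comparison with Unconstrained Support}
Suppose that mass may leave the cube. By \citet[Proposition~1]{wu2022} and \citet[Theorems~1.1 and~1.2]{boedihardjo2024}, all utilities are then certified at radius $O(b_0\sqrt{n/N})$ for $p=2$, and at radius $O(b_0\sqrt{\log(2nN)/N})$ for $p=\infty$. Theorem~\ref{thm:log} shows that the first rate fails under the box constraint. Table~\ref{tab:cube} shows that the second fails even for linear utility, with $n$ in place of the logarithm.

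\paragraph{Other Polyhedral Supports}
The box assumption cannot be dropped. Take the simplex with vertices $x_0\mathbf 1$ and $x_0\mathbf 1+b_0e_i$, where $e_i$ are the basis vectors and $2\le n\le N$. Its diameter is at most $2b_0$. Let $\F$ be uniform on the last $n$ vertices. Step~3 in the proof of Theorem~\ref{thm:lower}, with singleton groups, gives $\E R_{\{U\}}\ge b_0\sqrt{n/N}/(14\kappa)$ for every $p$.

\section{Conclusion}

For long-only portfolios on a known box, utilities in $\U_\kappa$, and $\beta\le1/20$, the reliability radius is $\rho_p+\diam\zeta$ up to factors depending on $\kappa$. The constants are not optimized. The results concern worst-case distributions, and they do not cover radii or boxes estimated from the sample.

Three questions remain. For all increasing utilities on the Euclidean cube, the extra factor lies between orders $\sqrt{\log\min\{n,N\}}$ and $\log^2(2N)$. We do not know whether any extra factor is needed for concave utilities with unrestricted $\kappa$. We also leave open the optimal radius for the optimized portfolio alone when $p>2$ and $N>n^3$.

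\appendix

\section{Technical Proofs}\label{app:proofs}

We use the following standard facts \citep{ledoux1991,boucheron2013}. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. For $H\subseteq\mathbb R^N$, put $\mathcal R(H)=\E\sup_{h\in H}\frac1N\sum_j\sigma_jh_j$.
\begin{itemize}
\item \emph{Bounded differences.} If changing one observation changes $W$ by at most $a/N$, then $\mathbb P\{\pm(W-\E W)\ge t\}\le e^{-2Nt^2/a^2}$ for each sign.
\item \emph{Symmetrization.} For a bounded function class, $\E\sup_f(\Eh f-\EF f)$ is at most twice the expectation of $\mathcal R$ for the class evaluated on the sample.
\item \emph{Contraction.} Applying a $1$-Lipschitz function to each coordinate does not increase $\mathcal R$.
\item \emph{Finite classes.} If $H\subseteq[-a,a]^N$, then $\mathcal R(H)\le a\sqrt{2\log|H|/N}$.
\item \emph{Bernstein's inequality.} The average of $m$ i.i.d.\ variables in $[0,1]$ with variance at most $s^2$ deviates from its mean by more than $e$ with probability at most $2\exp(-me^2/(2s^2+2e/3))$.
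\end{itemize}

\begin{lemma}[Concentration]\label{lem:conc}
We have $\eps^\star_\U\le\sup_\F\E R_\U+\diam\zeta$. Moreover, if $\mathbb P\{R_\U\le r\}\ge1/2$, then $\E R_\U\le r+0.6\,\diam/\sqrt N$.
\end{lemma}
\begin{proof}
The variable $R_\U$ is a supremum of distances from $\Fh$ to sets that do not depend on the sample. Changing one observation therefore changes it by at most $\diam/N$. Both claims follow from bounded differences, using $R_\U\le\diam$ when $\zeta=1$, and $\sqrt{(\log2)/2}<0.6$.
\end{proof}

For a probability vector $\pi$, write $[u,z]_\pi=\sum_i\pi_iu_iz_i$ and $|z|_\pi^2=[z,z]_\pi$.

\begin{lemma}[Reduction to a Weighted Euclidean Norm]\label{lem:norm}
There is a probability vector $\pi$ with positive entries such that
\[
\|(b_iz_i)_{i\le n}\|_p\le\rho_p\bigl(1+\sqrt{2N}\,|z|_\pi\bigr)\qquad\text{for all }z\in[-1,1]^n.
\]
\end{lemma}
\begin{proof}
For $p\le2$, take $\pi_i=b_i^p/\|b\|_p^p$. By Jensen's inequality, the left side is at most $\|b\|_p|z|_\pi$.

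For $p>2$, let $\rho'$ and $\rho''$ be the two terms in~\eqref{eq:rho}. Give the indices $i\le N$ total mass $1/2$, proportionally to $b_i^2$. Give the remaining indices total mass $1/2$, proportionally to $b_i^p$, or uniformly if $p=\infty$. If no indices remain, give the first set mass one.

The first set contributes at most its Euclidean norm, which is at most $\rho'\sqrt{2N}|z|_\pi$. For $p<\infty$, since $|z_i|^p\le z_i^2$, the second set contributes at most $\rho''(2N|z|_\pi^2)^{1/p}\le\rho''(1+\sqrt{2N}|z|_\pi)$. For $p=\infty$, it contributes at most $\rho''$.
\end{proof}

Both upper bounds use the coordinates $\xi_i=(x_i-x_{\min,i})/b_i\in[0,1]$. In these coordinates,
\[
\langle w,x\rangle=y_0+[u,\xi]_\pi,\qquad y_0=\langle w,x_{\min}\rangle,\quad u_i=w_ib_i/\pi_i\ge0.
\]
Let $d_\pi$ be the Wasserstein distance for $|\cdot|_\pi$. The cube $[0,1]^n$ has diameter one in this norm. Lemma~\ref{lem:norm} gives
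\begin{equation}\label{eq:transfer}
d_p\le\rho_p\bigl(1+\sqrt{2N}\,d_\pi\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\gamma=8/\sqrt N$ and $\delta=\kappa\gamma$. We claim that, with probability at least $1/2$, every $w\in\Delta_n$ and $U\in\U_\kappa$ admit $\Q\in\mathcal M(\X)$ with
\begin{equation}\label{eq:goal}
\EQ U(\langle w,X\rangle)\le g(w,U),\qquad d_\pi(\Q,\Fh)\le\delta+3\gamma/2.
\end{equation}
By~\eqref{eq:transfer} and Lemma~\ref{lem:conc}, the claim gives $\E R_{\U_\kappa}\le(1.6+\sqrt2(8\kappa+12))\rho_p\le30\kappa\rho_p$, and the theorem follows. If $\gamma\ge1$, then $\Q=\F$ satisfies~\eqref{eq:goal}. Assume $\gamma<1$.

\emph{Step 1: transport cost.}
For $v\in\mathbb R^n_+$, define
\[
s_v(\xi)=[v,(\xi-v)_+]_\pi,\qquad D(v)^2=\EF|\xi\wedge v|_\pi^2,\qquad\widehat D(v)^2=\Eh|\xi\wedge v|_\pi^2.
\]
Moving each observation $\xi$ to $(\xi-v)_+$ costs at most $\widehat D(v)$. Let $P_i(t)=\F\{\xi_i>t\}$, and let $\widehat P_i$ be its empirical version. With $0/0=0$, put
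\[
Z^2=\sum_i\pi_i\int_0^12t\,\frac{(\widehat P_i(t)-P_i(t))^2}{P_i(t)}\,dt,\qquad\text{so that }\E Z^2\le\frac1N.
\]
We have $D(v)^2=\sum_i\pi_i\int_0^{v_i\wedge1}2tP_i(t)\,dt$, and likewise for $\widehat D$. The Cauchy--Schwarz inequality gives $\widehat D(v)^2-D(v)^2\le D(v)Z$. Hence
\begin{equation}\label{eq:cost}
\widehat D(v)\le D(v)+Z/2\qquad\text{for all }v.
\end{equation}

\emph{Step 2: sampling error.}
Let $\xi^1,\dots,\xi^N$ be the observations, and put $M_i(t)=\frac1N\sum_j\sigma_j\mathbf 1\{\xi^j_i>t\}$. Then $\E M_i(t)^2=P_i(t)/N$. Since $v_i^2\int_{v_i\wedge1}^1P_i(t)\,dt\le v_i^2P_i(v_i)\le\EF(\xi_i\wedge v_i)^2$, Cauchy--Schwarz gives
\[
\Bigl|\frac1N\sum_j\sigma_js_v(\xi^j)\Bigr|
=\Bigl|\sum_i\pi_i\int_{v_i\wedge1}^1v_iM_i(t)\,dt\Bigr|
\le D(v)\Bigl(\sum_i\pi_i\int_0^1\frac{M_i(t)^2}{P_i(t)}\,dt\Bigr)^{1/2}.
\]
The last factor does not depend on $v$ and has mean at most $N^{-1/2}$. Define
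\[
\Gamma=\sup\bigl\{(\Eh-\EF)\min\{as_v,t\}:\ D(v)\le\delta,\ 0\le a\le1/\delta,\ 0\le t\le1\bigr\}\ge0.
\]
Write $\min\{as_v,t\}=t+\min\{as_v-t,0\}$. The added constant cancels in $\Eh-\EF$. Symmetrization and contraction give $\E\Gamma\le2(1+\frac12)/\sqrt N$.

By Markov's inequality, $\Gamma+Z\le\gamma$ with probability at least $1/2$. Work on this event. Taking $a=1/\max\{\tau,\delta\}$ and $t=a\tau$ yields
\begin{equation}\label{eq:hinge}
(\Eh-\EF)\min\{s_v,\tau\}\le\gamma(\tau+\delta)\qquad\text{whenever }D(v)\le\delta,\ \tau\ge0.
\end{equation}

\emph{Step 3: construction of $\Q$.}
Fix $w$ and $U$. Suppose first that $D(\theta u)\le\delta$ for all $\theta\ge0$. For large $\theta$, the move $\xi\mapsto(\xi-\theta u)_+$ lowers every portfolio return to its minimum $y_0$. Together with~\eqref{eq:cost}, this proves~\eqref{eq:goal}.

Otherwise, by continuity, some $v=\theta u$ with $\theta>0$ has $D(v)=\delta$. The function
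\[
\psi(s)=\frac{\theta}{\alpha_+}\bigl(U(y_0+s/\theta)-U(y_0)\bigr)
\]
is concave, vanishes at zero, and has slopes in $[1/\kappa,1]$. It suffices to arrange $\EQ\psi([v,\xi]_\pi)\le\EF\psi([v,\xi]_\pi)$.

Move each observation to $(\xi-v)_+$. Then move the mass $\gamma$ with the largest values of $s_v$ to the origin, splitting an atom if necessary. Call the result $\Q$. By~\eqref{eq:cost}, the total cost is at most $\delta+\gamma/2+\gamma$. If $\tau_0$ is the cutoff value of $s_v$, then
\[
\EQ\psi([v,\xi]_\pi)=\Eh\psi(s_v\wedge\tau_0)-\gamma\psi(\tau_0).
\]
By concavity, $\psi(s\wedge\tau_0)=\int\min\{s,\tau\}\,\mu(d\tau)$ for a measure $\mu$ on $(0,\tau_0]$ of mass at most one. In particular, $\int\tau\,\mu(d\tau)=\psi(\tau_0)$. Integrating~\eqref{eq:hinge} against $\mu$ gives
\[
\EQ\psi([v,\xi]_\pi)\le\EF\psi(s_v\wedge\tau_0)+\gamma\delta\le\EF\psi(s_v)+\gamma\delta.
\]
Finally, $[v,\xi]_\pi-s_v(\xi)=[v,\xi\wedge v]_\pi\ge|\xi\wedge v|_\pi^2$, so
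\[
\EF\psi([v,\xi]_\pi)\ge\EF\psi(s_v)+\delta^2/\kappa=\EF\psi(s_v)+\gamma\delta.
\]
This proves~\eqref{eq:goal}.
\end{proof}

\begin{lemma}[Binomial Excess]\label{lem:binomial}
Let $Y$ be the empirical frequency of an event minus its probability $\mu$. If $1/(2N)\le\mu\le3/4$, then $\E Y_+\ge\frac1{14}\sqrt{\mu/N}$.
\end{lemma}
\begin{proof}
The variance is $s^2=\mu(1-\mu)/N\ge\mu/(4N)$, and $\E Y^4\le(3+1/(N\mu(1-\mu)))s^4\le11s^4$. H\"older's inequality gives $2\E Y_+=\E|Y|\ge s/\sqrt{11}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a two-point distribution.}
Let $\F$ be uniform on $\{x_{\min},x_{\max}\}$, and put $Y=\Fh\{x_{\max}\}-1/2$. Choose $w\in\Delta_n$ with $\langle w,b\rangle=\|w\|_*\|b\|_p$. Let $A=U(\langle w,x_{\max}\rangle)-U(y_0)>0$. By concavity,
\[
U(\langle w,x\rangle)\ge U(y_0)+A\,\frac{\langle w,x-x_{\min}\rangle}{\langle w,b\rangle}\qquad(x\in\X),
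\]
with equality at both atoms. The right side is $(A/\diam)$-Lipschitz. Therefore
\begin{equation}\label{eq:twopoint}
\phi_\eps(w,U)-g(w,U)\ge A(Y-\eps/\diam).
\end{equation}

The variable $2NY$ is a sum of $N$ uniform signs. Split them into $k=\min\{N,\lfloor\log_{20}(1/\beta)\rfloor\}\ge1$ blocks, each of size at least $N/(2k)$. A sum of $m$ signs has fourth moment at most $3m^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt m/2$ with probability at least $3/32$. Since $k\ge\min\{N,\log(1/\beta)/6\}$, we get
\begin{equation}\label{eq:tail}
\mathbb P\{Y\ge\zeta/14\}\ge\mathbb P\bigl\{Y\ge\sqrt{k/(32N)}\bigr\}\ge(3/32)^k>\beta.
\end{equation}
Thus $\eps^\star_{\{U\}}\ge\diam\zeta/14\ge\diam/(14\sqrt N)$. This finishes the proof when $p\le2$ or $\min\{n,N\}=1$, because then $\rho_p\le2\diam/\sqrt N$.

\emph{Step 2: from quantiles to means.}
Step~1 and Lemma~\ref{lem:conc} show that, for every $\F$ and every class $\U$ containing $U$,
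\begin{equation}\label{eq:mean}
\E R_\U\le\eps^\star_\U+0.6\,\diam/\sqrt N\le10\,\eps^\star_\U.
\end{equation}

\emph{Step 3: one group at a time.}
Take disjoint nonempty groups of assets $G_1,\dots,G_k$. Let $b^l$ equal $b$ on $G_l$ and zero elsewhere, and put $B_l=\|b^l\|_p$. Let $\F$ give mass $\mu_l$ to $x^l=x_{\min}+b^l$, and put $Y_l=\Fh\{x^l\}-\mu_l$. Choose $a^l\ge0$ supported on $G_l$, with $\|a^l\|_*=1$ and $\langle a^l,b^l\rangle=B_l$.

Consider a portfolio $w=\sum_l\lambda_la^l\in\Delta_n$ with $\lambda_l\ge0$. Every $z\in\X$ satisfies $z\ge x_{\min}$, so
\[
\langle w,z\rangle\ge y_0+\lambda_l\langle a^l,z-x_{\min}\rangle\ge\langle w,x^l\rangle-\lambda_l\|z-x^l\|_p.
\]
Consequently,
\begin{equation}\label{eq:groups}
\phi_\eps(w,U)\ge\Eh U(\langle w,X\rangle)-\alpha_+\eps\max_l\lambda_l.
\end{equation}
Put $T=\sum_lB_l(Y_l)_+$. If $T>0$, take $\lambda_l=\lambda\mathbf 1\{Y_l>0\}$, where $\lambda$ normalizes $w$. Then
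\[
\Eh U(\langle w,X\rangle)-g(w,U)=\sum_lY_l\bigl(U(y_0+\lambda_lB_l)-U(y_0)\bigr)\ge\alpha_-\lambda T.
\]
With~\eqref{eq:groups}, this gives $R_{\{U\}}\ge T/\kappa$.

\emph{Step 4: choice of groups.}
Let $p>2$ and $k=\min\{n,N\}\ge2$, and take $G_l=\{i\le n:i\equiv l\pmod k\}$. Then $B_l\ge b_l$. If $n>N$, each $b_{l+rN}$ is at least every $b_i$ with $(r+1)N<i\le(r+2)N$. Hence each $B_l$ is also at least the second term of~\eqref{eq:rho}. It follows that $\|B\|_2/\sqrt N\ge\rho_p/2$.

Take $\mu_l=\frac12(B_l^2/\|B\|_2^2+1/k)$, which lies in $[1/(2N),3/4]$. Lemma~\ref{lem:binomial} gives $\E T\ge\|B\|_2/(14\sqrt{2N})\ge\rho_p/40$. Now apply Step~3 and~\eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimizer}]
Suppose first that $\rho_p\le20\diam\zeta$, which includes the case $p\le2$. Under the two-point distribution on a cube, all portfolios have the same expected utility. Let $A=U(x_0+b_0)-U(x_0)$ and $\eps\le\diam\zeta/28$. By~\eqref{eq:twopoint} and~\eqref{eq:tail}, with probability greater than $\beta$,
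\[
V^\star(\eps)-\max_wg(w,U)\ge A\zeta/28\ge A/(28N).
\]
This proves the first case.

Now suppose that $\rho_p>20\diam\zeta$. Then $p>2$, so $k=\min\{n,N\}$ satisfies $N\le k^3$. From~\eqref{eq:rho},
\[
\rho_p\le2b_0(n/k)^{1/p}\sqrt{k/N}\le2\diam\sqrt{k/N},
\]
so $k>100$. Use Step~3 above with $k$ groups of size $\lfloor n/k\rfloor$ and $\mu_l=1/k$. All $B_l$ have a common value $B$, and $B\sqrt{k/N}\ge\rho_p/4$.

Put $T_0=\sqrt{k/N}/28$, so that $T_0\ge1/(28k)$. The sum $\sum_l(Y_l)_+$ has mean at least $2T_0$ by Lemma~\ref{lem:binomial}. One observation changes it by at most $1/N$. It is therefore at least $T_0$ with probability at least $1-e^{-k/392}>1/5$. Work on this event.

Jensen's inequality gives $\max_wg(w,U)\le U(x_0+b_0/k)$. Let $S=\{l:Y_l>0\}$ and $z_l=\mathbf 1\{l\in S\}-|S|/k$. Let $L>0$ be a Lipschitz constant of $U'$, and put $t=\min\{1,\alpha_-/(28Lb_0)\}$. Spread the weight $(1+tz_l)/k$ evenly over group $l$. This portfolio has return $x_0+b_0(1+tz_l)/k$ at $x^l$, and its coefficients satisfy $\lambda_l\le2b_0/(kB)$.

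Using $\sum_lz_l=\sum_lY_l=0$, Taylor's theorem, and~\eqref{eq:groups}, we obtain
\begin{align*}
V^\star(\eps)-\max_wg(w,U)
&\ge\frac{b_0}k\Bigl(\alpha_-tT_0-\frac{Lt^2b_0}{2k}-\frac{2\alpha_+\eps}B\Bigr)\\
&\ge\frac{b_0}k\Bigl(\frac{\alpha_-tT_0}2-\frac{2\alpha_+\eps}B\Bigr).
\end{align*}
If $\eps\le t\alpha_-\rho_p/(896\alpha_+)$, this is at least $\alpha_-tb_0T_0/(4k)\ge\alpha_-tb_0/(112N)$. A sufficiently small $c_U$ covers both cases.
\end{proof}

Let $\Psi$ be the convex cone of continuous nondecreasing functions $\psi:\mathbb R_+\to\mathbb R_+$ with $\psi(0)=0$. For a probability vector $\nu$, define
\begin{equation}\label{eq:envelope}
f_\nu^{u,\psi}(\xi)=\min_{0\le z\le\xi}\bigl\{\psi([u,\xi-z]_\nu)+|z|_\nu\bigr\}\in[0,1],\qquad u\in\mathbb R^n_+,\ \psi\in\Psi.
\end{equation}
Reliability reduces to uniform convergence of such envelopes, as in \citet{le2024}.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
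Let $\Lambda=\sup_{u,\psi}(\Eh-\EF)f_\pi^{u,\psi}$. Fix $w$, and hence $u$. For each $\psi\in\Psi$, move each observation $\xi$ to $\xi-z$, where $z$ attains the minimum in~\eqref{eq:envelope}. Since $f_\pi^{u,\psi}(\xi)\le\psi([u,\xi]_\pi)$, the resulting distribution satisfies
\[
d_\pi(\Q,\Fh)+\EQ\psi([u,\xi]_\pi)-\EF\psi([u,\xi]_\pi)\le\Lambda.
\]
The left side is convex and continuous in $\Q$ on a weakly compact convex set, and affine and continuous in $\psi$. By Sion's minimax theorem, one $\Q$ satisfies this inequality for all $\psi\in\Psi$.

Taking $\psi=0$ gives $d_\pi(\Q,\Fh)\le\Lambda$. Scaling $\psi$ gives $\EQ\psi([u,\xi]_\pi)\le\EF\psi([u,\xi]_\pi)$ for every $\psi$, and hence the corresponding inequality for every $U\in\U_\uparrow$. By~\eqref{eq:transfer}, $R_{\U_\uparrow}\le\rho_p(1+\sqrt{2N}\Lambda)$. Proposition~\ref{prop:envelope} below and Lemma~\ref{lem:conc} finish the proof.
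\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
After translation and scaling, $\X=[0,1]^n$. If $\min\{n,N\}<512$, apply Theorem~\ref{thm:lower} to a linear utility. Otherwise, let $K\ge1$ be the largest integer with $2K\,256^K\le\min\{n,N\}$. Then $K\ge c\log\min\{n,N\}$. Put $s=\lfloor n/(2K\,256^K)\rfloor$.

\emph{The distribution.}
For each level $r=1,\dots,K$, take $m_r=2\cdot256^{K-r}$ groups of $B_r^2$ assets, where $B_r=\sqrt s\,16^r$. All groups can be chosen disjoint, and $m_rB_r^2=2s\,256^K\ge n/(2K)$. A draw from $\F$ independently selects one uniform group at each level. Assets in the selected groups return one, and all other assets return zero. Let $Y_{rl}$ be the empirical frequency of group $l$ at level $r$, minus $1/m_r$. Lemma~\ref{lem:binomial} shows that
\[
T=\sum_rB_r\sum_l(Y_{rl})_+\qquad\text{satisfies}\qquad\E T\ge\frac1{14}\sqrt{\frac{nK}{2N}}.
\]
By~\eqref{eq:mean}, it remains to prove $R_{\U_\uparrow}\ge T/22$. We may assume $T>0$.

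\emph{The portfolio.}
Spread weight $4^r$ evenly over each level-$r$ group with $Y_{rl}>0$. We leave $w$ unnormalized, since its scale can be absorbed into the utility. At an atom $x$ of $\F$, let $a_r\in\{0,1\}$ indicate whether the selected group at level $r$ has positive weight. Then $\langle w,x\rangle=y(a)$, where $y(a)=\sum_r4^ra_r$.

Let $z\in\X$, and put $\tau^2=\|z-x\|_2/\sqrt s$. Only coordinates in the selected groups can decrease. Hence
\begin{equation}\label{eq:loss}
y(a)-\langle w,z\rangle\le\sum_r4^r\min\Bigl\{1,\frac{\|z-x\|_2}{B_r}\Bigr\}=\sum_r\min\{4^r,\tau^24^{-r}\}\le\frac83\tau.
\end{equation}

\emph{The utility.}
Put $h(a)=\sum_rB_ra_r$. Both $y$ and $h$ order $\{0,1\}^K$ by the highest differing coordinate. If $y(a)>y(a')$ and that coordinate is $r$, then
\[
y(a)-y(a')\ge\tfrac23\,4^r,\qquad h(a)-h(a')\le\tfrac{16}{15}\sqrt s\,16^r\le3\sqrt s\,\bigl(y(a)-y(a')\bigr)^2.
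\]
Therefore the continuous nondecreasing function
\[
U(y)=\max_{a\in\{0,1\}^K}\bigl\{h(a)-3\sqrt s\,(y(a)-y)_+^2\bigr\}
\]
satisfies $U(y(a))=h(a)$ for all $a$. It follows that $\Eh U(\langle w,X\rangle)-g(w,U)=T$. By~\eqref{eq:loss},
\[
U(\langle w,z\rangle)\ge U(\langle w,x\rangle)-22\|z-x\|_2
\]
for every atom $x$ and every $z\in\X$. Thus $\phi_\eps(w,U)-g(w,U)\ge T-22\eps$, as required.
\end{proof}

\section{Uniform Convergence by Sampling Assets}\label{app:sampling}

\begin{proposition}[Uniform Convergence of the Envelopes]\label{prop:envelope}
For every $n$, every probability vector $\pi$, and every distribution $\F$ on $[0,1]^n$,
\[
\E\sup_{u,\psi}(\Eh-\EF)f_\pi^{u,\psi}\le C\,\frac{\log^2(2N)}{\sqrt N}.
\]
\end{proposition}

The proof approximates each envelope using a few randomly chosen assets, in the spirit of Maurey's empirical method \citep{pisier1981}. Because $\psi$ may be arbitrarily steep, even a small error in the portfolio return is unacceptable. The first lemma shows that a little extra transport compensates for this error.

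We begin with the form of the optimal move. Fix $u$, $\psi$, and $\xi$, and drop the superscripts. For $\theta\ge0$, put
\[
A_\nu(\theta)=[u,(\xi-\theta u)_+]_\nu,\qquad D_\nu(\theta)=|\xi\wedge\theta u|_\nu.
\]
These functions are continuous, and are nonincreasing and nondecreasing, respectively. Choose $\theta_\infty>0$ with $\theta_\infty u_i\ge1$ whenever $u_i>0$. For $\theta\ge\theta_\infty$, both functions are constant and $A_\nu(\theta)=0$.

The vector $\xi\wedge\theta u$ maximizes $\theta[u,z]_\nu-|z|_\nu^2/2$ over $0\le z\le\xi$. This has two consequences:
\begin{align}
f_\nu(\xi)&=\min_{0\le\theta\le\theta_\infty}\bigl\{\psi(A_\nu(\theta))+D_\nu(\theta)\bigr\},\label{eq:path}\\
\theta'\bigl(A_\nu(\theta)-A_\nu(\theta')\bigr)&\ge\tfrac12\bigl(D_\nu(\theta')^2-D_\nu(\theta)^2\bigr).\label{eq:gain}
\end{align}
To see~\eqref{eq:path}, take any feasible $z$, set $z_i=0$ wherever $u_i=0$, and compare it with a $\theta$ for which $D_\nu(\theta)=|z|_\nu$.

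\begin{lemma}[Asset Sampling]\label{lem:sampling}
Let $\nu$ be the empirical distribution of $m$ independent indices drawn from $\pi$. For fixed $u,\psi,\xi$ and $t>0$,
\[
\mathbb P\{|f_\nu(\xi)-f_\pi(\xi)|>3t\}\le(6/t)\,e^{-mt^2/43}.
\]
\end{lemma}
\begin{proof}
We may assume $t\le1$. Let $J=\lfloor D_\pi(\theta_\infty)/t\rfloor\le1/t$. Choose $0=\theta_0<\dots<\theta_J\le\theta_\infty$ with $D_\pi(\theta_j)=jt$, and set $\theta_j=\theta_\infty$ for $j>J$. Write $A_j,D_j$ for the values at $\theta_j$ under $\pi$, and $\widetilde A_j,\widetilde D_j$ for those under $\nu$. Consider the event
\begin{equation}\label{eq:good}
|\widetilde D_j-D_j|\le t/4\quad(j\ge0),\qquad\theta_j|\widetilde A_j-A_j|\le jt^2/4\quad(1\le j\le J).
\end{equation}

The quantity $\theta_j\widetilde A_j$ averages the variables $\theta_ju_i(\xi_i-\theta_ju_i)_+$. These lie in $[0,\xi_i\wedge\theta_ju_i]$, so their variance is at most $j^2t^2$. The quantity $\widetilde D_j^2$ averages variables in $[0,1]$ with variance at most $D_j^2$. A violation of its condition forces $|\widetilde D_j^2-D_j^2|>(t/4)\max\{D_j,t/4\}$. In both cases, Bernstein's inequality bounds the failure probability by $2e^{-mt^2/43}$. There are at most $2J+1\le3/t$ nontrivial conditions.

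Assume~\eqref{eq:good}. For $1\le j\le J$, inequality~\eqref{eq:gain} gives
\begin{align*}
\theta_j(A_{j-1}-A_j)&\ge\tfrac12(2j-1)t^2\ge jt^2/4,\\
\theta_j(\widetilde A_{j-1}-\widetilde A_j)&\ge\tfrac12\bigl((j-\tfrac14)^2-(j-\tfrac34)^2\bigr)t^2\ge jt^2/4.
\end{align*}
Thus the two sequences interlace: $\widetilde A_j\le A_{j-1}$ and $A_j\le\widetilde A_{j-1}$. This also holds for $j>J$, where $A_j=\widetilde A_j=0$. For $\theta\in[\theta_{j-1},\theta_j]$, we conclude that
\[
\widetilde A_{j+1}\le A_j\le A_\pi(\theta),\qquad\widetilde D_{j+1}\le D_{j-1}+9t/4\le D_\pi(\theta)+3t.
\]
By~\eqref{eq:path} and the monotonicity of $\psi$, we get $f_\nu(\xi)\le f_\pi(\xi)+3t$. Likewise, $A_{j+1}\le A_\nu(\theta)$ and $D_{j+1}\le D_\nu(\theta)+3t$ give the reverse inequality.
\end{proof}

\begin{lemma}[Counting Envelopes]\label{lem:count}
Fix $\xi^1,\dots,\xi^N\in[0,1]^n$ and a probability vector $\nu$ supported on at most $m\le2N$ indices. As $(u,\psi)$ varies, the vectors $(f_\nu^{u,\psi}(\xi^j))_{j\le N}$ can be approximated within $1/m$ in the maximum norm by at most $(2N)^{Cm}$ vectors in $[0,2]^N$.
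\end{lemma}
\begin{proof}
Discard the coordinates outside the support of $\nu$. Define
\[
v(\theta)_i=\min\{1,\lceil m\theta u_i\rceil/m\},\qquad\bar\psi=\min\{1,\lfloor m\psi\rfloor/m\},
\]
and
\[
\bar f(\xi)=\min_{\theta\ge0}\bigl\{\bar\psi([u,(\xi-v(\theta))_+]_\nu)+|\xi\wedge v(\theta)|_\nu\bigr\}.
\]
Coordinatewise, $\xi\wedge\theta u\le\xi\wedge v(\theta)\le(\xi\wedge\theta u)+1/m$. Hence~\eqref{eq:path} gives $\bar f\le f_\nu+1/m$. Definition~\eqref{eq:envelope} and the bound $f_\nu\le1$ give $f_\nu\le\bar f+1/m$.

We count the vectors $(\bar f(\xi^j))_j$, using the fact that $H$ linear forms on $\mathbb R^m$ have at most $(2H+1)^m$ sign patterns. The set $\{v(\theta):\theta\ge0\}$ is a chain with at most $m^2+1$ elements. It is determined by the support of $u$ and the weak order of the numbers $l/u_i$. These in turn are determined by the signs of $lu_i-l'u_{i'}$ for integers $0\le l,l'\le m$. So there are at most $(2N)^{Cm}$ chains.

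Fix a chain. This fixes all the transport costs in the definition of $\bar f(\xi^j)$. The arguments of $\bar\psi$ are at most $H_1=N(m^2+1)$ fixed linear forms in $u$. They have at most $(2H_1^2+1)^m$ weak orders. For each order, a nondecreasing function with values in $\{0,1/m,\dots,1\}$ can label them in at most $(H_1+1)^m$ ways. Multiplying the three counts proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:envelope}]
Fix the sample. For $\omega=(u,\psi)$, put $h^\omega=(f_\pi^{u,\psi}(\xi^j))_{j\le N}$. By symmetrization, it suffices to bound $\mathcal R(\{h^\omega\})$.

Draw an independent sequence $I$ of indices from $\pi$. For $0\le k\le K=\lceil\log_2N\rceil$, let $\nu_k$ be the empirical distribution of its first $2^k$ terms. Let $h_k^\omega$ be the vector given by Lemma~\ref{lem:count} for $\nu_k$ and $m=2^k$, and put $h_{-1}^\omega=0$.

Set $t_k=C_1\sqrt{2^{-k}\log(2N)}$, where $C_1$ is a large absolute constant. Lemma~\ref{lem:sampling} and a union bound over $j$ and $k$ show that, for each fixed $\omega$,
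\begin{equation}\label{eq:levels}
\|h_k^\omega-h^\omega\|_\infty\le4t_k\qquad(-1\le k\le K)
\end{equation}
with probability at least $1-1/N$ over $I$.

Let $r_k^\omega=h_k^\omega-h_{k-1}^\omega$ if this vector has maximum norm at most $10t_k$, and let $r_k^\omega=0$ otherwise. Under~\eqref{eq:levels}, we have $\sum_{k=0}^Kr_k^\omega=h_K^\omega$. In all cases $\|r_k^\omega\|_\infty\le2$. Therefore, for every $\omega$,
\[
\Bigl\|h^\omega-\sum_{k=0}^K\E_Ir_k^\omega\Bigr\|_\infty\le4t_K+\frac{2K+3}N.
\]
Moving the expectation over $I$ outside the supremum gives
\[
\mathcal R(\{h^\omega\})\le4t_K+\frac{2K+3}N+\sum_{k=0}^K\E_I\,\mathcal R(\{r_k^\omega\}).
\]
For fixed $I$, Lemma~\ref{lem:count} shows that $r_k^\omega$ takes at most $(2N)^{C2^k}$ values. By the finite-class bound, each summand is at most $C\log(2N)/\sqrt N$. There are $K+1$ summands, which proves the proposition.
\end{proof}

\end{document}
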